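\documentclass[aps,pra,twocolumn]{revtex4}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\usepackage{amsfonts,amsmath,amssymb}

\begin{document}

\title{An elementary proof of the optimality conditions for classical
simulations of finite quantum communication processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For a quantum communication process with finitely many states, measurements
and outcomes, the asymptotic cost of a classical simulation is obtained by
minimizing a mutual information over channels with prescribed marginals.
Montina and Wolf found the dual of this problem at a fixed input
distribution, showed that the duality gap vanishes, and deduced necessary and
sufficient conditions for optimality. Their argument rests on Slater's
theorem. We give a short, self-contained proof that uses no duality,
separation or multiplier theorem. We maximize a smooth function without
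constraints. Its stationarity equations yield an exactly feasible point of
each problem, and the gap between the two points is an entropy divided by a
free parameter. The proof covers every finite process and every strictly
positive input distribution. Outcomes of probability zero are allowed, their
dual variables being set to $-\infty$.
\end{abstract}

\maketitle

\section{Introduction}

How many bits must two parties exchange to reproduce the statistics of a
quantum channel? In Ref.~\cite{mpw}, Montina, Pfaffhauser and Wolf turned
this question into the minimization of an information quantity. In
Ref.~\cite{mw}, Montina and Wolf proved two theorems about the minimization.
The first identifies its dual and states that the two optimal values agree.
The second characterizes the minimizers by a system of equations and
inequalities.

The difficult step is to show that some dual feasible point reaches the
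primal minimum. In Ref.~\cite{mw}, this step is delegated to Slater's
theorem, whose standard proof separates two convex sets by a
hyperplane~\cite{boyd}. Ref.~\cite{mw2} applies the same theorem starting
from the dual side, and Ref.~\cite{hmw} rederives the optimality conditions
from the equality of the optimal values. For two measurements, the
minimization also arises in information decomposition~\cite{broja}, where
strong duality has been obtained from conic programming~\cite{makkeh}.
The dual is a relative of the geometric program for the rate-distortion
function~\cite{chiang}.

In this paper, we prove both theorems directly, replacing Slater's theorem by
the computation of one derivative. Apart from compactness, we need three
elementary inequalities: $\log x\le x-1$, Bernoulli's inequality, and the
bound $\log K$ on the entropy of a variable with $K$ values. Not even the
convexity of the mutual information is used.

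The tool is the exponential penalty of Kort and Bertsekas~\cite{kort}, whose
link with entropic perturbation is known in linear programming~\cite{fang}.
Penalties and smoothing have also been used to prove the multiplier
rule~\cite{mcshane} and Gordan's theorem~\cite{borwein}. Our contribution is
the observation that, for the present problem, the penalized maximizer
violates no constraint of either problem and has a gap in closed form. Thus,
there are no approximate multipliers to control and no constraint
qualification to check.

The setting is as follows. Alice selects a state $a$, Bob selects a
measurement $b\in\{1,\dots,M\}$, and he observes the outcome $s$ with
probability $P(s|a,b)$. All three variables range over finite sets. The
conditional probability $P$, called a C-box, is arbitrary. We write
$\vec s=(s_1,\dots,s_M)$ for a list of outcomes, one for each measurement,
and $K$ for the number of such lists. We fix an input distribution $\pi(a)$,
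denoted by $\rho(a)$ in Ref.~\cite{mw}, and assume that $\pi(a)>0$ for every
$a$. Inputs of probability zero enter neither objective function and are
discarded (see the end of Sec.~\ref{sec_opt}).

\noindent{\bf Definition.} The set $\cal V$ consists of the arrays
$\rho(\vec s|a)$ such that
\be\label{primal}
\rho(\vec s|a)\ge0,\qquad
\sum_{\vec s,\,s_b=s}\rho(\vec s|a)=P(s|a,b)
\ee
for all values of the indices.

For any nonnegative array $\rho$, let
$\rho(\vec s)\equiv\sum_a\pi(a)\rho(\vec s|a)$ and
\be
{\cal I}(\rho)\equiv\sum_{\vec s,a}\pi(a)\rho(\vec s|a)
\log\frac{\rho(\vec s|a)}{\rho(\vec s)}.
\ee
Logarithms are natural, and terms with $\rho(\vec s|a)=0$ are zero.

\noindent{\bf Problem 1.} Minimize ${\cal I}(\rho)$ over $\rho\in{\cal V}$.

The set $\cal V$ is compact and contains the product
\be\label{sigma}
\sigma(\vec s|a)\equiv\prod_b P(s_b|a,b).
\ee
As $\cal I$ is continuous, the minimum exists. We call it $\cal J$. The
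asymptotic communication complexity of the C-box is the largest value of
$\cal J$ over input distributions~\cite{mpw,mw}. This fact motivates the
problem but plays no role in the proofs.

\section{Duality}

We first recall the dual problem and write the gap as a relative entropy.
Then, we construct a dual point that closes the gap. The two theorems follow
from these two steps.

\subsection{The dual problem and the gap}

The dual variables $\lambda(s,a,b)$ take values in $[-\infty,\infty)$, as in
Corollary~1 of Ref.~\cite{mw}. We set $e^{-\infty}=0$ and
$0\cdot(-\infty)=0$, and define
\begin{align}
\Lambda(\vec s,a)&\equiv\sum_b\lambda(s_b,a,b),\\
F(\vec s)&\equiv\sum_a\pi(a)\,e^{\Lambda(\vec s,a)},\\
{\cal I}_{dual}(\lambda)&\equiv\sum_{s,a,b}\pi(a)P(s|a,b)\lambda(s,a,b).
\end{align}

\noindent{\bf Problem 2.} Maximize ${\cal I}_{dual}(\lambda)$ under the
constraints
\be\label{dual}
F(\vec s)\le1\quad\text{for every }\vec s.
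\ee

We call $\lambda$ feasible if it satisfies Ineqs.~(\ref{dual}). For every
$\rho\in{\cal V}$, the marginal constraints give
\be\label{average}
{\cal I}_{dual}(\lambda)=\sum_{\vec s,a}\pi(a)\rho(\vec s|a)\Lambda(\vec s,a).
\ee
Hence,
\be\label{gap}
{\cal I}(\rho)-{\cal I}_{dual}(\lambda)=\Delta(\rho,\lambda)
\quad\text{for }\rho\in{\cal V},
\ee
where
\be\label{Delta}
\Delta(\rho,\lambda)\equiv\sum_{\vec s,a}\pi(a)\rho(\vec s|a)
\log\frac{\rho(\vec s|a)}{\rho(\vec s)\,e^{\Lambda(\vec s,a)}}
\ee
(a positive numerator over a zero denominator counts as $+\infty$). The
first lemma is Gibbs' inequality. It is the easy half of the argument, and it
appears in similar forms in Refs.~\cite{mw,hmw}.

\noindent{\bf Lemma 1.} Let $\rho$ be nonnegative and $\lambda$ feasible.
Then $\Delta(\rho,\lambda)\ge0$, with equality if and only if
\be\label{link}
\rho(\vec s|a)=\rho(\vec s)\,e^{\Lambda(\vec s,a)}
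\quad\text{for all }\vec s,a.
\ee

\noindent{\it Proof.} For $p,q\ge0$, we have $p\log(p/q)\ge p-q$, with
equality only for $p=q$. Taking for $p$ and $q$ the two sides of
Eq.~(\ref{link}) and summing with weights $\pi(a)>0$, we get
\be
\Delta(\rho,\lambda)\ge\sum_{\vec s}\rho(\vec s)\,[1-F(\vec s)]\ge0.
\ee
Thus, $\Delta=0$ forces $p=q$ in every term. Conversely, Eq.~(\ref{link})
makes every term of $\Delta$ vanish. $\square$

\subsection{Closing the gap}

\noindent{\bf Lemma 2.} There is a feasible $\lambda^*$ with
${\cal I}_{dual}(\lambda^*)\ge{\cal J}$, which is finite exactly where
$P(s|a,b)>0$.

\noindent{\it Proof.} Set $\lambda(s,a,b)=-\infty$ wherever $P(s|a,b)=0$, and
let the other entries range freely over the real numbers. For
$t=2,3,\dots$, consider the smooth function of these entries
\be\label{G}
G_t\equiv{\cal I}_{dual}-\frac1t\sum_{\vec s}\left[F(\vec s)^t-1\right].
\ee

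{\it The maximum exists.} The function $\Lambda$ is finite exactly on the set
$X$ of pairs $(\vec s,a)$ with $\sigma(\vec s|a)>0$. Its restriction to $X$
ranges over a linear subspace $E$ of $\mathbb{R}^X$. By Eq.~(\ref{average})
with $\rho=\sigma$, we can regard ${\cal I}_{dual}$, $F$ and $G_t$ as
continuous functions of $\Lambda\in E$. Bernoulli's inequality
$(F^t-1)/t\ge F-1$ gives
\be\label{coercive}
G_t\le K+\sum_{(\vec s,a)\in X}\pi(a)
\left[\sigma(\vec s|a)\Lambda(\vec s,a)-e^{\Lambda(\vec s,a)}\right].
\ee
Each term of the sum is bounded above and tends to $-\infty$ as
$\Lambda(\vec s,a)\to\pm\infty$. Thus, the right-hand side is negative outside
a compact set $C\subset E$ that does not depend on $t$. At the origin of $E$,
we have $F\le1$ and so $G_t\ge0$. Therefore, $G_t$ has a global maximizer
$\lambda_t$, with $\Lambda_t\in C$. Let $F_t$ be the corresponding
function~$F$.

{\it The maximizer gives two feasible points.} Define
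\be\label{rho_t}
\rho_t(\vec s|a)\equiv F_t(\vec s)^{t-1}\,e^{\Lambda_t(\vec s,a)}.
\ee
The derivative of $G_t$ with respect to a free entry $\lambda(s,a,b)$ vanishes
at $\lambda_t$. After division by $\pi(a)$, this reads
\be\label{stationary}
P(s|a,b)=\sum_{\vec s,\,s_b=s}\rho_t(\vec s|a).
\ee
For the remaining entries, both sides are zero. Hence, $\rho_t\in{\cal V}$.
Averaging Eq.~(\ref{rho_t}) over $a$, we find
\be\label{power}
\rho_t(\vec s)=F_t(\vec s)^t.
\ee
The left-hand side is a probability, so $F_t\le1$ and $\lambda_t$ is feasible.

{\it Their gap is small.} Wherever $\rho_t(\vec s|a)>0$, the ratio in
Eq.~(\ref{Delta}) equals $1/F_t(\vec s)=\rho_t(\vec s)^{-1/t}$. By
Eq.~(\ref{gap}),
\be\label{entropy}
\begin{split}
{\cal I}(\rho_t)-{\cal I}_{dual}(\lambda_t)
&=-\frac1t\sum_{\vec s}\rho_t(\vec s)\log\rho_t(\vec s)\\
&\le\frac{\log K}{t}.
\end{split}
\ee
In particular, ${\cal I}_{dual}(\lambda_t)\ge{\cal J}-(\log K)/t$. Let
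$\Lambda^*\in C$ be a limit point of the sequence $\Lambda_t$, and choose free
entries $\lambda^*$ that produce it. By continuity, $\lambda^*$ is feasible
and ${\cal I}_{dual}(\lambda^*)\ge{\cal J}$. $\square$

To state the duality theorem, we need the Lagrangian of Problem~1. For real
$\lambda$ and nonnegative $\rho$, it is
\be
\begin{split}
{\cal L}\equiv{\cal I}(\rho)-\sum_{s,a,b}&\pi(a)\lambda(s,a,b)\\
&\times\Big[\sum_{\vec s,\,s_b=s}\rho(\vec s|a)-P(s|a,b)\Big].
\end{split}
\ee

\noindent{\bf Theorem 1} (Montina and Wolf). For every finite C-box and every
strictly positive $\pi$, the following hold.

(i) Problem~2 is the Lagrange dual of Problem~1. That is, for real $\lambda$,
the infimum of $\cal L$ over $\rho\ge0$ is ${\cal I}_{dual}(\lambda)$ if
$\lambda$ is feasible, and $-\infty$ otherwise.

(ii) The maximum in Problem~2, over entries in $[-\infty,\infty)$, is attained
and equals $\cal J$. The supremum over real feasible $\lambda$ also equals
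$\cal J$.

\noindent{\it Proof.} (i) This is the computation of Ref.~\cite{mw}. Expanding
the bracket gives ${\cal L}={\cal I}_{dual}(\lambda)+\Delta(\rho,\lambda)$. If
$\lambda$ is feasible, then $\Delta\ge0$ by Lemma~1, and $\Delta=0$ at
$\rho=0$. If $F(\vec r)>1$ for some list $\vec r$, the array
$\rho(\vec s|a)=\alpha\,\delta_{\vec s,\vec r}\,e^{\Lambda(\vec r,a)}$ has
$\Delta=-\alpha F(\vec r)\log F(\vec r)$, which tends to $-\infty$ as
$\alpha\to\infty$.

(ii) Eq.~(\ref{gap}) and Lemma~1 give ${\cal I}_{dual}(\lambda)\le{\cal J}$
for every feasible $\lambda$, and Lemma~2 gives equality at $\lambda^*$. For
the last claim, fix $\epsilon>0$ and subtract $\epsilon/M$ from each entry of
$\lambda^*$. Now ${\cal I}_{dual}={\cal J}-\epsilon$ and $F\le e^{-\epsilon}$.
Replacing the entries $-\infty$ by a sufficiently negative real number keeps
$F\le1$ and leaves ${\cal I}_{dual}$ unchanged. $\square$

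\subsection{Necessary and sufficient conditions for optimality}
\label{sec_opt}

\noindent{\bf Theorem 2} (Montina and Wolf). For every finite C-box and every
strictly positive $\pi$, an array $\rho(\vec s|a)$ solves Problem~1 if and
only if there are $\lambda(s,a,b)\in[-\infty,\infty)$ such that
\be\label{conditions}
\begin{array}{c}
\rho(\vec s|a)=\rho(\vec s)\,e^{\sum_b\lambda(s_b,a,b)},\\[1.5mm]
\sum_a\pi(a)\,e^{\sum_b\lambda(s_b,a,b)}\le1,\\[1.5mm]
\sum_{\vec s,\,s_b=s}\rho(\vec s|a)=P(s|a,b),\\[1.5mm]
\rho(\vec s|a)\ge0
\end{array}
\ee
for all values of the indices. The same $\lambda$ can be used for all
solutions, and it can be taken finite exactly where $P(s|a,b)>0$.

\noindent{\it Proof.} If conditions~(\ref{conditions}) hold, then
$\rho\in{\cal V}$, $\lambda$ is feasible, and $\Delta(\rho,\lambda)=0$. Hence,
${\cal I}(\rho)={\cal I}_{dual}(\lambda)\le{\cal J}$, and $\rho$ is a
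minimizer. Conversely, if $\rho$ is a minimizer, then
$\Delta(\rho,\lambda^*)={\cal J}-{\cal I}_{dual}(\lambda^*)\le0$ by Lemma~2.
By Lemma~1, Eq.~(\ref{link}) holds with $\lambda=\lambda^*$. This is the first
condition, and the other three express the feasibility of $\lambda^*$ and
$\rho$. $\square$

Both conventions in the statement are forced. Take $M=1$, $s,a\in\{1,2\}$ and
$P(s|a,1)=\delta_{s,a}$, so that $\cal V$ is a single point. If $\pi$ is
uniform, the first condition requires $0=\frac12e^{\lambda(2,1,1)}$, so the
value $-\infty$ must be admitted. If $\pi(2)=0$, the first condition at
$s=a=2$ reads $1=0$, so inputs of probability zero must be discarded.

Whenever $P$ has a zero, the whole set $\cal V$ lies on the boundary of the
domain $\rho\ge0$. Slater's theorem asks for a feasible point in the relative
interior of the domain, so it applies only after the arrays are restricted to
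$X$. The proof of Lemma~2 treats all C-boxes at once.

\section{Application: two-sided bounds}

Before the limit is taken, the construction already locates $\cal J$ with an
error known in advance.

\noindent{\bf Corollary 1.} For a finite C-box, a strictly positive $\pi$ and
an integer $t\ge2$, let $\lambda_t$ be any stationary point of $G_t$ with
respect to the free entries in the proof of Lemma~2. Then
\be
{\cal I}_{dual}(\lambda_t)\le{\cal J}\le{\cal I}(\rho_t)
\le{\cal I}_{dual}(\lambda_t)+\frac{\log K}{t}.
\ee

\noindent{\it Proof.} Eqs.~(\ref{stationary})--(\ref{entropy}) use only
stationarity. They show that $\rho_t$ and $\lambda_t$ are feasible and give
the last inequality. The first one follows from Theorem~1. $\square$

The algorithm of Ref.~\cite{hmw} also obtains the marginal constraints as
stationarity equations, for arrays of the form
$R(\vec s)e^{\Lambda(\vec s,a)}$. There, $R$ is an auxiliary distribution that
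is updated iteratively. In Eq.~(\ref{rho_t}), its place is taken by $F^{t-1}$,
and this choice makes the dual constraints hold automatically.

\section{Conclusion}

We have given an elementary proof of the duality theorem and the optimality
conditions of Ref.~\cite{mw} for finite C-boxes and strictly positive input
distributions. The stationarity equations of $G_t$ are the primal constraints,
the normalization of the resulting channel implies the dual constraints, and
the gap is the output entropy divided by $t$. Ref.~\cite{mw} also describes a
formal extension to continuous sets of states and measurements, and argues for
the lower bound $n2^{n-1}$ for $n$ qubits under two unproven hypotheses. These
lie outside the two theorems, and we make no claim about them.

\end{document}
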